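# The Minimal Cluster Size in Cross-Entropy Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian cross-entropy clustering (CEC) is designed to discard unnecessary clusters by itself, but it is run with a lower bound on the cluster size. We determine how large this bound must be for a sample of $n$ points in $\mathbb R^N$. For every density with finite covariance, a bound below $\kappa N\ln n$, where $\kappa\approx2.335$ is explicit, *makes the optimal partition use all the clusters it is allowed*. The constant is sharp for normal data and for no other density.

For uniform data on disjoint ellipsoids in dimension $N\ge2$, no logarithmic bound is enough. There the sharp threshold for recovering the true groups is an explicit multiple of $n^{4/(N+5)}(\ln n)^{(N+1)/(N+5)}$.

*Keywords:* clustering, cross-entropy, spurious clusters, sharp threshold

## 1. Introduction

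### 1.1. Motivation

Choosing the number of groups is one of the main difficulties of clustering. Tabor and Spurek [1] address it by charging each cluster for the length of its label. Their Gaussian CEC divides a set of $n$ points in $\mathbb R^N$ into at most $k$ clusters $S_j$ so as to minimize
$$
\sum_j p_j\Big[-\ln p_j+\tfrac12\ln\det(2\pi e\,\Sigma_{S_j})\Big],\qquad p_j=|S_j|/n. \tag{1.1}
$$
In statistics this is the heteroscedastic classification likelihood [2]. The term $-\ln p_j$ is supposed to empty the clusters which are not needed.

However, a few almost coplanar points have a very small determinant, and so they form a cheap but meaningless cluster [3]. One therefore requires every cluster to contain at least $M$ points. It is noted in [1] that $M\ge N+1$ is necessary, and the experiments there use three percent of the data. The R package [4] uses five percent. Gallegos and Ritter [5] study such cardinality constraints in the presence of outliers. A fixed percentage hides all rarer groups, however large the sample is. This raises the question: *how large must $M$ be for the reduction of clusters to take place?*

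The closest results known to us exclude the degenerate Gaussians which cause the problem. Gallegos and Ritter [6] prove consistency under constraints on the scale matrices. Rajkowski [7] bounds the cluster sizes from below for a related Bayesian criterion with fixed covariance. Dumont [8] proves that the number of clusters chosen by cross-entropy is consistent for compact families of densities bounded away from zero and infinity, and suggests that this may extend to Gaussians. We will see that for the full Gaussian family such consistency requires $M$ to grow with $n$.

### 1.2. Main idea

A small set $S$ is worth separating from a large cluster when its own code saves more than one nat per point. We find the largest size at which chance alone produces such a set. There are two mechanisms.

- *There are about $n^N$ essentially different slabs of width $\ln n/n$. Whatever the density, some of them contain a profitable set of almost $\kappa N\ln n$ points. For normal data nothing larger is profitable.*
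- *On the boundary of a uniformly filled ellipsoid, the saving of a small ellipsoidal cluster tends to exactly one nat. Much weaker fluctuations then suffice, and the spurious clusters have polynomial size.*

The first mechanism is related to the Erdős–Rényi law of large numbers [9], from which we borrow exponential tilting on a logarithmic scale. The comparison of a fluctuation with the number of available shapes is standard for scan statistics, see [10].

All our results concern the global minimum of (1.1), with $N$ fixed and $n\to\infty$. A local search of Lloyd or Hartigan type need not find the spurious clusters.

### 1.3. Contents of the paper

The second section gives necessary conditions for optimality and defines $\kappa$. In the third we show that, for any density with finite covariance, all $k$ clusters are used if $M\le c\ln n$ with $c<\kappa N$. If the density is not normal, this persists for some $c>\kappa N$ (Theorem 3.1).

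In the fourth section we prove that a normal sample forms one cluster as soon as $M\ge c\ln n$ with $c>\kappa N$. We also count the clusters below this threshold (Theorem 4.1).

The last section deals with uniform data on disjoint ellipsoids (Theorem 5.1). For a single disc in the plane the threshold is approximately
$$
0.249\; n^{4/7}(\ln n)^{3/7}.
$$

## 2. Cross-entropy of a sample

### 2.1. Optimal partitions

Let $Y$ consist of $n$ independent points drawn from a measure $\mu$ on $\mathbb R^N$ with density $f$. We write *whp* for "with probability tending to one". The letter $C$ denotes constants independent of $n$, which may change from line to line.

A *Gaussian function* of mass $p>0$ is a function $p\,\mathcal N(\mathrm m,\Sigma)$. For $S\subset Y$ with $|S|>N$, with mean $\mathrm m_S$ and covariance $\Sigma_S$, we put
$$
\phi_S=\tfrac{|S|}{n}\,\mathcal N(\mathrm m_S,\Sigma_S),\qquad L(S)=\sum_{x\in S}\ln\phi_S(x).
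$$
Then (1.1) equals $-\frac1n\sum_jL(S_j)$.

**Definition 2.1.** Let $N+1\le M\le n$. A partition of $Y$ is *optimal* if it minimizes (1.1) among partitions into at most $k$ clusters, each with at least $M$ points. By $K$ we denote its number of clusters. The *profit* of $S$ against a positive function $\phi$ is
$$
D(S|\phi)=L(S)-\sum_{x\in S}\big(1+\ln\phi(x)\big).
$$

Our statements hold for all optimal partitions simultaneously.

Maximizing first over the normal density and then over the mass, we see that every Gaussian function $\phi$ satisfies
$$
L(S)\ge\sum_{x\in S}\big(1+\ln\phi(x)\big)-n\int\phi, \tag{2.1}
$$
with equality only for $\phi=\phi_S$. Consequently, for a nonempty $Z$ disjoint from $V$,
$$
\sum_{x\in Z}\big(1+\ln\phi_V(x)\big)<L(V\cup Z)-L(V)<\sum_{x\in Z}\big(1+\ln\phi_{V\cup Z}(x)\big). \tag{2.2}
$$

**Observation 2.1.** *An optimal partition has the following properties.*

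*a) If $K\ge2$, every cluster $S$ satisfies $D(S|\max_{V\ne S}\phi_V)>0$, where $V$ runs over the other clusters.*

*b) If a cluster $V$ contains a set $S$ with $|S|,|V\setminus S|\ge M$ and $D(S|\phi_V)>0$, then $K=k$.*

*c) If $x$ lies in a cluster $V$ with $|V|>M$, then $\phi_V(x)>\phi_S(x)$ for every other cluster $S$.*

*Proof.* Otherwise, by (2.2), we could lower the cost. In a) we give each point of $S$ to the other cluster with the largest $\phi_V(x)$, in b) we split $S$ off from $V$, and in c) we move $x$ to $S$. ∎

### 2.2. The constant $\kappa$

For $u>0$ let
$$
\Phi(u)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\big(e^{u-y^2/2}-1\big)_+dy=\sum_{j\ge1}\frac{u^{j+1/2}}{\Gamma(j+3/2)},
$$
and put
$$
\lambda(u)=\frac{\Phi(u)}{\Phi'(u)},\qquad g(u)=\frac12\ln\frac{\Phi'(u)^3}{\Phi(u)}-\frac32,\qquad I(u)=u-\frac32\lambda(u).
$$
Integration by parts shows that $\lambda(u)$ is the variance of a standard normal variable $y$ conditioned on $y^2\le2u$. Thus $\lambda$ increases strictly from $0$ to $1$.

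**Observation 2.2.** *The functions $g$ and $I$ are strictly increasing, $I$ is positive, and $g$ has a unique zero $\xi$.*

*Proof.* Write $\Phi'=u^{1/2}F_1$ and $\Phi=u^{3/2}F_2$. The power series $F_1,F_2$ have positive coefficients, whose ratios $j+3/2$ increase. Hence $F_1/F_2$ increases, and $\Phi'^3/\Phi=F_1^3/F_2$ increases strictly from $6/\pi<e^3$ to infinity. Finally $I(0+)=0$, and differentiation gives $I'=\lambda g'$. ∎

**Definition 2.2.** We put $\kappa=1/I(\xi)$.

Numerically $\xi\approx1.370$, $\lambda(\xi)\approx0.628$ and $\kappa\approx2.335$.

### 2.3. Counting Gaussian densities

**Lemma 2.1.** *Let $f$ be normal, or bounded with bounded support. Then whp all $x\in Y$ satisfy $\|x\|\le\ln n$, and $\det\Sigma_S\ge n^{-C}$ for all $S\subset Y$ with $|S|>N$.*

*Proof.* The first claim is clear. A slab of width $t$ has measure $O(t)$, so whp each point of $Y$ is at distance at least $n^{-N-2}$ from the hyperplane through any $N$ others. Every simplex with vertex set $T\subset Y$ then has volume at least $n^{-C}$, and $\det\Sigma_T$ is proportional to the square of this volume. It remains to note that $|S|\Sigma_S\succeq|T|\Sigma_T$ for $T\subset S$. ∎

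**Lemma 2.2.** *Fix $\delta,\theta>0$. There is a family of at most $n^{N\theta+o(1)}$ normal densities with the following property. Whenever*
$$
\|\mathrm m\|\le\ln n,\qquad \operatorname{tr}\Sigma\le\ln^2n,\qquad \sqrt{\det\Sigma}\ge n^{-\theta}, \tag{2.3}
$$
*we have $\mathcal N(\mathrm m,\Sigma)\le e^\delta q$ for some member $q$.*

*Proof.* Consider the group of maps $Tz=b+Az$, where $A$ is lower triangular with positive diagonal $a_1,\dots,a_N$. Its left Haar measure is $\prod_ia_i^{-i-1}\,db\,dA$. Every normal density is the image $q_T$ of the standard one under a unique $T$.

Let $q_{T_0}=\mathcal N(0,e^{\delta/N}\mathrm I)$. There is a compact neighbourhood $\mathcal O$ of the identity such that $q_T\le e^\delta q_{T_0}$ for $T\in\mathcal O\mathcal O^{-1}$. Choose a maximal family of maps $T_j$ satisfying (2.3) for which the sets $T_j\mathcal O$ are disjoint. Any $T$ satisfying (2.3) lies in some $T_j\mathcal O\mathcal O^{-1}$, and then $q_T\le e^\delta q_{T_jT_0}$.

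On the sets $T_j\mathcal O$ all entries of $b$ and $A$ are $O(\ln n)$, and $\det A\ge n^{-\theta}/C$. There we have
$$
\prod_i a_i^{-i}\le(\det A)^{-N}(C\ln n)^{N^2},
$$
and each $\ln a_i$ stays in an interval of length $O(\ln n)$. So their total Haar measure is at most $n^{N\theta+o(1)}$, which bounds their number. ∎

## 3. Clusters in thin slabs

### 3.1. Basic construction

We first find profitable sets against a fixed Gaussian function. There are so many of them that no small set of points meets them all.

**Proposition 3.1.** *Let a Borel set $U$, a Gaussian function $\phi$ and $\gamma\in\mathbb R$ satisfy*
$$
\mu(U\cap H)>e^\gamma\int_H\phi \tag{3.1}
$$
*for some half-space $H$. Let $u,c,\beta>0$ be such that $g(u)+\gamma>0$ and $\beta<\min\{1,N-cI(u)\}$.*

*Then whp, for every $Z\subset Y$ with $|Z|\le n^\beta$, there is $S\subset(Y\cap U)\setminus Z$ with*
$$
c\ln n\le|S|\le2c\ln n,\qquad D(S|\phi)>0. \tag{3.2}
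$$

*Proof.* Shrinking $U$, we may assume that $U$ is bounded and that $f$ is bounded on $U$. For a unit vector $v$, let $f_v(b)$ and $\phi_v(b)$ be the integrals of $f1_U$ and of $\phi$ over the hyperplane $\langle x,v\rangle=b$.

Inequality (3.1) survives small rotations of $H$. Hence $f_v(b)>e^\gamma\phi_v(b)$ on a bounded set of pairs $\theta=(v,b)$ of positive measure. On this set $f_v(b)$ is bounded away from zero and infinity. By the theorems of Lebesgue and Egorov, it has a subset $\Theta$ of positive measure on which
$$
\frac1t\int_{-t}^t|f_v(b+y)-f_v(b)|\,dy\to0\quad\text{uniformly as }t\to0.
$$
Let $d\theta$ be the normalized measure on $\Theta$. All estimates below are uniform in $\theta$.

*Tilting.* Choose $c'\in(c,2c)$ and $\delta\in(0,1)$ so that
$$
\beta':=N-c'I(u)-(N+1)\delta>\beta .
$$
Write $\lambda=\lambda(u)$ and $s=c'\ln n$, and define
$$
\tau=\frac{s}{n\sqrt{2\pi}\,f_v(b)\,\Phi'(u)},\qquad y=\frac{\langle x,v\rangle-b}{\tau},\qquad T_\theta=\{x\in U:y^2\le2u\}.
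$$
Let $\rho_\theta$ equal $e^{u-y^2/2}$ on $T_\theta$ and $1$ elsewhere. Then
$$
n\int_{T_\theta}\rho_\theta\,d\mu\sim s,\qquad n\int(\rho_\theta-1)\,d\mu\sim\lambda s .
$$
Change the law of $Y$ by the likelihood ratio
$$
\Lambda_\theta=\Big(\int\rho_\theta\,d\mu\Big)^{-n}\prod_{x\in Y}\rho_\theta(x).
$$
Under the new law, by Chebyshev's inequality, the set $S=Y\cap T_\theta$ whp has $(1+o(1))s$ points, and on it $y^2$ has mean $\lambda+o(1)$. In that case
$$
\ln\Lambda_\theta=s\big(u-\lambda/2-\lambda+o(1)\big)=s\big(I(u)+o(1)\big).
$$

To estimate the profit, take the Gaussian function which has the marginal $\frac{|S|}n\mathcal N(b,\lambda\tau^2)$ in direction $v$ and the same conditional densities on the hyperplanes $\langle x,v\rangle=\text{const}$ as $\phi$. We insert it into (2.1). The conditional densities cancel, and
$$
\frac{D(S|\phi)}{|S|}\ge\ln\frac{s}{n\tau\sqrt{2\pi\lambda}\,\phi_v(b)}-\frac32+o(1)\ge\gamma+g(u)+o(1).
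$$

Put $w_\theta=\Lambda_\theta$ if $Y\cap T_\theta$ satisfies (3.2) and $\Lambda_\theta\le n^{c'I(u)+\delta}$, and $w_\theta=0$ otherwise. We have shown that $\mathbb Ew_\theta\to1$ under the original law.

*Second moments.* Call $\theta,\theta'$ *close* if $T_\theta$ meets $T_{\theta'}$ and the angle between the lines $\mathbb Rv$ and $\mathbb Rv'$ is at most $n^{-1+\delta}$. Since $U$ is bounded, the close pairs have measure $O(n^{-N(1-\delta)})$. The integral of $\mathbb Ew_\theta w_{\theta'}$ over them is therefore $O(n^{-\beta'})$.

For all other pairs $\mu(T_\theta\cap T_{\theta'})\le Cn^{1-\delta}(\ln n/n)^2=o(1/n)$. Since
$$
\int\rho_\theta\rho_{\theta'}\,d\mu\le\int\rho_\theta\,d\mu\int\rho_{\theta'}\,d\mu+C\mu(T_\theta\cap T_{\theta'}),
$$
these pairs satisfy
$$
\mathbb E\Lambda_\theta\Lambda_{\theta'}\le1+o(1),\qquad \mathbb E\big[\Lambda_\theta\Lambda_{\theta'}|Y\cap T_\theta\cap T_{\theta'}|\big]\le Cn\mu(T_\theta\cap T_{\theta'}).
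$$

Let $W=\int w_\theta\,d\theta$ and $W_x=\int w_\theta1_{T_\theta}(x)\,d\theta$. Then $\mathbb EW\to1$ and $\mathbb EW^2\le1+o(1)$, so $W\to1$ in probability. Moreover $\int1_{T_\theta}(x)\,d\theta=O(\ln n/n)$ for every $x$, and so
$$
\mathbb E\sum_{x\in Y}W_x^2\le Cn^{-\beta'}\ln n+Cn(\ln n/n)^2=o(n^{-\beta}).
$$
By the Markov and Cauchy–Schwarz inequalities, whp $\sum_{x\in Z}W_x<1/2<W$ for all $Z\subset Y$ with $|Z|\le n^\beta$. Hence some $T_\theta$ with $w_\theta>0$ misses $Z$. ∎

### 3.2. Arbitrary densities

**Theorem 3.1.** *Let $\mu$ have a density and finite covariance, and let $k\ge2$ be fixed.*

*a) If $c<\kappa N$ and $M\le c\ln n$, then whp $K=k$.*

*b) If $\mu$ is not normal, the same holds for some $c>\kappa N$ depending on $\mu$ and $k$.*

*Proof.* We will split the largest cluster $V$. Since $V$ is random, we first reduce the problem to finitely many pairs $(U,\phi)$.

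Let $\mathcal P$ be the unit sphere in the space of polynomials of degree at most two. For $P\in\mathcal P^k$ put $U_P=\{P_1>0,\dots,P_k>0\}$. Zero sets of nonzero polynomials are null. Hence, for all $P'$ near a given $P$, the sets $U_{P'}$ lie between two fixed sets whose measures are as close to $\mu(U_P)$ as we wish. In particular $\mu(U_P)$ is continuous in $P$, and by compactness $|Y\cap U_P|/n\to\mu(U_P)$ uniformly in $P$.

There is $t>0$ such that every slab of width $t$ has measure below $1/(4k)$. Open slabs are among the sets $U_P$, so whp each of them contains fewer than $n/(2k)$ points. As $|V|\ge n/k$, we get $\Sigma_V\succeq(t^2/8)\mathrm I$. Also $\sum_{x\in Y}\|x\|^2\le Cn$ whp. Thus $\phi_V$ whp belongs to a compact set $\mathcal K$ of Gaussian functions, which depends only on $\mu$ and $k$.

By Observation 2.1 c), $V$ is contained in the set where $\phi_V>\phi_S$ for all other clusters $S$. This set has the form $U_P$. By the same observation, the points of $Z=(Y\cap U_P)\setminus V$ lie in clusters of size exactly $M$, so $|Z|\le kM=O(\ln n)$. Consequently $(P,\phi_V)$ whp lies in any prescribed neighbourhood of the compact set
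$$
\mathcal K_0=\Big\{(P,\phi)\in\mathcal P^k\times\mathcal K:\int\phi=\mu(U_P)\Big\}.
$$

Suppose that $\mu$ is not normal, and let $(P,\phi)\in\mathcal K_0$. The measures with densities $f1_{U_P}$ and $\phi$ have equal mass. They are different, since otherwise $U_P$ would have full Lebesgue measure and $f=\phi$. By the Cramér–Wold theorem, $\mu(U_P\cap H)>\int_H\phi$ for some half-space $H$.

Shrink $U_P$ slightly to a set $U$, and enlarge the mass and covariance of $\phi$ slightly to get $\phi^+$. We can do this so that $(U,\phi^+)$ satisfies (3.1) with some $\gamma>0$, while
$$
U\subset U_{P'},\qquad\phi'\le\phi^+\qquad\text{for all }(P',\phi')\text{ near }(P,\phi).
$$
Finitely many such neighbourhoods cover $\mathcal K_0$. Take the smallest of their numbers $\gamma$. Choose $u<\xi$ with $g(u)+\gamma>0$, and $c$ with $\kappa N<c<N/I(u)$.

We apply Proposition 3.1 to these finitely many pairs. Whp it gives $S\subset V$ with $c\ln n\le|S|\le2c\ln n$ and $D(S|\phi_V)\ge D(S|\phi^+)>0$. If $M\le c\ln n$, Observation 2.1 b) yields $K=k$. This proves b).

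For a), choose $u>\xi$ with $cI(u)<N$, and $\gamma\in(-g(u),0)$. For each $(P,\phi)\in\mathcal K_0$, the pair $(U_P,\phi)$ satisfies (3.1) for one of any two complementary half-spaces. The rest of the argument is unchanged. ∎

**Remark 3.1.** In particular, under the minimal requirement $M=N+1$, the global minimum whp uses all $k$ clusters, whatever $k$ and the density are.

## 4. Normal data

### 4.1. Bounds on the profit

By affine invariance we may take $f=\mathcal N(0,\mathrm I)$. In this section $D(S)$ stands for $D(S|f)$, and $\lambda$ for $\lambda(\xi)$.

For $\alpha\in(0,1)$ and a Gaussian function $\phi$ of mass $p$ we put
$$
J_\alpha(\phi)=\frac1p\int\big((\phi/f)^\alpha-1\big)_+d\mu,\qquad \Xi(\phi)=\sum_{x\in Y}\Big(\ln\frac{\phi(x)}{f(x)}\Big)_+.
$$
By independence,
$$
\mathbb Ee^{\alpha\Xi(\phi)}\le e^{npJ_\alpha(\phi)}. \tag{4.1}
$$
Suppose that $|S|=s$ and $\mathcal N(\mathrm m_S,\Sigma_S)\le e^\delta q$. Then for any $t$ the function $\phi=e^t\frac snq$ satisfies
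$$
D(S)+(1+t-\delta)s\le\sum_{x\in S}\Big(\ln\frac{\phi(x)}{f(x)}\Big)_+\le\Xi(\phi). \tag{4.2}
$$

The first part of the next lemma shows that no shape does better than a thin slab.

**Lemma 4.1.** *a) As the mass of $\phi$ tends to zero, $J_\lambda(\phi)\le\lambda e^{-1/(\kappa\lambda)}+o(1)$, uniformly in its mean and covariance.*

*b) For every $\varepsilon>0$ there are $\alpha,\eta\in(0,1/2)$ such that $J_\alpha(e\phi)\le\alpha(1-2\eta)/e$ whenever $\phi$ has mass at most $1-\varepsilon$.*

*Proof.* After a rotation, $\phi=p\,\mathcal N(\mathrm m,\operatorname{diag}(\sigma_i^2))$. Let $\omega_\alpha(t)=(e^{\alpha t}-1)_+e^{-t}$. Then $J_\alpha(\phi)=\mathbb E\omega_\alpha(\Psi)$, where $z$ is standard normal and
$$
\Psi=\ln p-\sum_i\ln\sigma_i+\tfrac12\|\mathrm m\|^2+\sum_i\Big(\mathrm m_i\sigma_iz_i-\tfrac12(1-\sigma_i^2)z_i^2\Big).
$$

a) Consider a sequence with $p\to0$. We pass to subsequences freely. The function $\omega_\lambda$ is continuous and vanishes at $\pm\infty$. If the coefficients of the polynomial $\Psi$ are unbounded, division by the largest one gives a nonzero limit polynomial. Then $|\Psi|\to\infty$ almost everywhere, and $J_\lambda\to0$.

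If the coefficients converge, then some $\sigma_i$, say $\sigma_1$, tends to zero. Indeed, otherwise $\mathrm m$ and all $\ln\sigma_i$ would be bounded, and the constant term would tend to $-\infty$. So the limit of $\Psi$ is $-\frac12(z_1-b)^2$, for some $b$, plus a variable independent of $z_1$.

The noncentral chi-square variable $(z_1-b)^2$ is a Poisson mixture of the laws $\chi^2_{1+2j}$. It therefore has the law of $z_1^2$ plus an independent variable. Conditioning gives
$$
\lim J_\lambda\le\sup_t\mathbb E\omega_\lambda(t-z_1^2/2)=\sup_{t>0}e^{-t}\lambda^{-1/2}\Phi(\lambda t).
$$
Since $\Phi/\Phi'$ increases, the supremum is attained at $\lambda t=\xi$. The equation $g(\xi)=0$ means that $\Phi(\xi)=(e\lambda)^{3/2}$, so the supremum equals $\lambda e^{-I(\xi)/\lambda}$.

b) We have $J_\alpha(e\phi)=\mathbb E\omega_\alpha(1+\Psi)$, and $\omega_\alpha(t)\le\alpha t_+e^{-t}+C\alpha^2$ for $\alpha\le1/2$. So it suffices to show that $\mathbb E(1+\Psi)_+e^{-\Psi}$ is bounded away from $1$ for $p\le1-\varepsilon$.

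The function $(1+t)_+e^{-t}$ vanishes at $\pm\infty$ and attains its maximum $1$ only at $t=0$. If the claim failed, then $\Psi\to0$ in probability along some sequence, and so all its coefficients would tend to zero. This forces $\sigma_i\to1$, $\mathrm m\to0$ and $p\to1$, a contradiction. ∎

**Proposition 4.1.** *a) For every $\varepsilon>0$ there are $\eta,C>0$ such that whp*
$$
D(S)\le-(1+\eta)|S|+C\ln n\qquad\text{whenever }N<|S|\le(1-\varepsilon)n. \tag{4.3}
$$

*b) Fix $c>0$ and $0<\delta<1/(2\kappa)$. Call $S$ suspect if $c\ln n\le|S|\le n/2$ and $D(S)\ge-\delta|S|$. Then whp every family of disjoint suspect sets has at most $n^{N-c/\kappa+3c\delta}$ members.*

*Proof.* a) Take $\alpha,\eta$ from Lemma 4.1 b), and use (4.2) with $t=1$ and $\delta=\eta$. By Lemmas 2.1 and 2.2, polynomially many pairs $(s,q)$ whp serve all sets $S$. For each pair, (4.1) gives
$$
\mathbb P\big(\Xi(\phi)>(1-2\eta)s+C\ln n\big)\le n^{-\alpha C}.
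$$
A union bound with large $C$ proves (4.3).

b) By (4.3), a suspect set of size $s$ has $s\le C\ln n$ and $D(S)\le Cs$. Since $f\le1$, we also have
$$
D(S)/s\ge\ln(s/n)-\tfrac12\ln\det\Sigma_S-C.
$$
Hence $\sqrt{\det\Sigma_S}\ge1/n$ for large $n$. By Lemma 2.2 with $\theta=1$, at most $n^{N+o(1)}$ pairs $(s,q)$ serve all suspect sets.

Fix one pair, and put $t=1/(\kappa\lambda)$ and $a=(1+t-2\delta)s$. If the pair serves $j\ge1$ disjoint suspect sets, then (4.2) gives $\Xi(\phi)\ge ja$. For large $n$ we have $\lambda a\ge1$, and so $j\le e^{\lambda(\Xi(\phi)-a)}$. By (4.1) and Lemma 4.1 a),
$$
\mathbb Ee^{\lambda(\Xi(\phi)-a)}\le e^{(\lambda+o(1))s-\lambda a}\le n^{-c/\kappa+2c\delta+o(1)}.
$$
It remains to sum over the pairs and apply Markov's inequality. ∎

### 4.2. The number of clusters

Here $k$ is allowed to grow with $n$.

**Theorem 4.1.** *Let $\mu$ be normal and let $2\le k=o(n/\ln n)$.*

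*a) If $c>\kappa N$ and $M\ge c\ln n$, then whp $K=1$.*

*b) Let $0<c<\kappa N$ and $M\sim c\ln n$, and put $\beta_0=\min\{1,N-c/\kappa\}$. Then for every $\zeta>0$, whp*
$$
\min\{k,n^{\beta_0-\zeta}\}\le K\le n^{\beta_0+\zeta}.
$$

*Proof.* Assume first only that $M\ge c\ln n$ with $c>0$. Fix a small $\delta$, and then $\varepsilon$ small in terms of $\delta$. Comparison with the trivial partition gives
$$
\sum_j\big(D(S_j)+|S_j|\big)\ge L(Y)-\sum_{x\in Y}\ln f(x)\ge0.
$$
If all clusters had at most $(1-\varepsilon)n$ points, then (4.3) would give
$$
\eta n\le CK\ln n, \tag{4.4}
$$
which is false. So there is a cluster $V$ whose complement $Z$ has $z<\varepsilon n$ points.

Suppose that $z>0$. Whp $\sum_{x\in Y}e^{\|x\|^2/4}\le Cn$, and then Jensen's inequality gives
$$
R:=\sum_{x\in Z}(1+\|x\|^2)\le Cz\ln(en/z).
$$
The first two moments of $Y$ are whp within $n^{-1/3}$ of those of $\mu$. Hence, with $C$ independent of $\varepsilon$,
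$$
|\ln\phi_V(x)-\ln f(x)|\le C\big(n^{-1/3}+R/n\big)(1+\|x\|^2). \tag{4.5}
$$
The sum of the right side over $Z$ is at most $Cz\big(o(1)+\varepsilon\ln^2(e/\varepsilon)\big)\le\delta z/2$. By Observation 2.1 a), summing over the remaining clusters,
$$
\sum_{S\ne V}\big(D(S)+\delta|S|/2\big)>0.
$$
A cluster which is not suspect contributes at most $-\delta|S|/2$. By (4.3), a suspect one contributes at most $-\delta|S|/2+C\ln n$. If there are $j$ suspect clusters, we conclude that
$$
(K-1)M\le z\le Cj\ln n. \tag{4.6}
$$
This is trivially true for $z=0$ as well.

If $c>\kappa N$ and $\delta$ is small, Proposition 4.1 b) gives $j=0$, which proves a). The same proposition, with $c$ slightly decreased, gives the upper bound in b).

For the lower bound let $\zeta<\beta_0$. Choose $c'>c$ and $u>\xi$ such that $\beta_0-\zeta/2<N-c'I(u)$, and choose $\gamma\in(-g(u),0)$. Fix a Gaussian function $\phi^+$ of mass below $e^{-\gamma}$ which dominates all Gaussian functions with parameters close to those of $f$. Then (3.1) holds for $(\mathbb R^N,\phi^+)$ and a suitable $H$.

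If $K\le n^{\beta_0-\zeta}$, then (4.6) gives $z\le n^{\beta_0-\zeta/2}$. By (4.5) the parameters of $\phi_V$ tend to those of $f$, so $\phi_V\le\phi^+$. Proposition 3.1, applied with $c'$, gives $S\subset V$ with $M\le|S|\le2c'\ln n$ and $D(S|\phi_V)>0$. Observation 2.1 b) yields $K=k$. ∎

**Remark 4.1.** The bound on $k$ was used only to exclude (4.4). Since $K\le n/M$, there is a constant $C_N$ such that $M\ge C_N\ln n$ gives $K=1$ whp even for $k=n$. Thus the threshold is logarithmic for every $k\ge2$. We do not determine its constant when $k$ is of order $n/\ln n$ or larger.

## 5. Uniform data on ellipsoids

### 5.1. Ellipsoids near the boundary

Let $N\ge2$, and let $\mu$ be uniform on the union $\Omega$ of pairwise disjoint closed ellipsoids $B_1,\dots,B_r$. Put $Y_i=Y\cap B_i$ and $p=\max_i\mu(B_i)$.

For an ellipsoid $E=\{b+Ay:\|y\|\le1\}$ we define
$$
h_E(b+Ay)=\tfrac{N+2}2(1-\|y\|^2)_+,\qquad \nu(E)=n\,\frac{\operatorname{vol}E}{\operatorname{vol}\Omega},\qquad T(E)=\sum_{x\in Y}h_E(x).
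$$
On $E$ the mean of $h_E$ is $1$, and the mean of $h_E^2$ is $\sigma^2:=2(N+2)/(N+4)$. We write $h=\sum_ih_{B_i}$.

Let $E_S$ be the ellipsoid whose uniform distribution has mean $\mathrm m_S$ and covariance $\Sigma_S$. In its coordinates $y$,
$$
1+\ln\phi_S=c_0+\ln\frac{|S|}{\nu(E_S)}+\tfrac{N+2}2(1-\|y\|^2), \tag{5.1}
$$
where $c_0$ depends only on $\Omega$. The last term has mean $1$ on $S$. Hence
$$
L(S)=c_0|S|+G(S),\qquad G(S):=|S|\ln\frac{|S|}{\nu(E_S)},
$$
and
$$
|S|\le\sum_{x\in S}h_{E_S}(x)\le T(E_S). \tag{5.2}
$$
This is a sample form of the classical fact that ellipsoids have the least covariance determinant among sets of given volume.

By (5.1), the profit of $S$ against the true groups is approximately
$$
D(S):=G(S)-\sum_{x\in S}h(x).
$$
Since $h$ vanishes on the boundary of $\Omega$, we need to know how small its mean on an inscribed ellipsoid can be.

**Lemma 5.1.** *Let $B$ be an ellipsoid. As $v\to0$, the least mean of $h_B$ on an ellipsoid $E\subset B$ of volume $v\operatorname{vol}B$ is $(A_N+o(1))v^{2/(N+1)}$, where*
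$$
A_N=\frac{3(N+1)}{2N}\Big(\frac{N(N+2)}3\Big)^{1/(N+1)}.
$$

*Proof.* We may assume that $B$ is the unit ball and $A=\operatorname{diag}(a_1,\dots,a_N)$ with $0<a_1\le\dots\le a_N$. By the S-lemma [11], $E\subset B$ if and only if there is $\tau\ge0$ such that $1-\|b+Ay\|^2\ge\tau(1-\|y\|^2)$ for all $y$. With $d=1-\|b\|^2-\tau$ and the convention $0/0=0$, this means that
$$
\tau\ge a_N^2,\qquad d\ge\sum_i\frac{b_i^2a_i^2}{\tau-a_i^2}.
$$
The mean of $h_B$ on $E$ is
$$
\tfrac12\Big[(N+2)(d+\tau)-\sum_ia_i^2\Big]\ge\tfrac12\big[3\tau-a_1^2+(N+2)d\big].
$$
If it tends to zero, then $\tau,d\to0$ and $\|b\|\to1$. Thus $d\ge(1-o(1))a_1^2/\tau$, and in particular $a_1^2=o(\tau)$. Since $a_1^2\ge v^2\tau^{1-N}$, the mean is at least
$$
(1-o(1))\,\tfrac12\big[3\tau+(N+2)v^2\tau^{-N}\big].
$$
The bracket is smallest for $\tau^{N+1}=N(N+2)v^2/3$, which gives the stated value.

This value is attained asymptotically for the same $\tau$. We take $a_2=\dots=a_N=\sqrt\tau$ and put $b$ on the first axis, with equality in the condition on $d$. ∎

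We measure the height of a cap of $B_i$ after mapping $B_i$ affinely onto the unit ball.

**Observation 5.1.** *If $h$ has mean $\bar h$ on an ellipsoid $E\subset B_i$, then $h\le C\bar h$ on $E$, and $E$ lies in a cap of height $O(\bar h)$.*

*Proof.* The first claim follows from the equivalence of norms on quadratic polynomials on a ball. For the second, separate $E$ by a hyperplane from the convex set $\{h_{B_i}>C\bar h\}$. ∎

Now put
$$
\ell(s)=A_N\Big(\frac s{pn}\Big)^{2/(N+1)},\qquad\beta=\frac{N-1}{N+5},\qquad M^*=\Big(\frac{2\sigma^2\beta\ln n}{A_N^2}\Big)^{\frac{N+1}{N+5}}(pn)^{\frac4{N+5}}.
$$
The size $M^*$ balances the loss $s\ell(s)$ against the largest fluctuation, since
$$
\frac{s\,\ell(s)}{\sqrt{2\sigma^2\beta s\ln n}}=\Big(\frac s{M^*}\Big)^{\frac12+\frac2{N+1}}. \tag{5.3}
$$
The exponent $\beta$ counts disjoint caps of height $\ell(M^*)$, since $\ell(M^*)^{-(N-1)/2}=n^{\beta+o(1)}$.

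### 5.2. Fluctuations

The relative Vapnik–Chervonenkis inequality [12, Theorem 5.1] implies that whp
$$
\big||Y\cap F|-n\mu(F)\big|\le C\big(\sqrt{n\mu(F)\ln n}+\ln n\big) \tag{5.4}
$$
for all intersections $F$ of two ellipsoids. Integrating over the level sets of $h_E$, we get
$$
T(E)\le n\int h_E\,d\mu+C\big(\sqrt{\nu(E)\ln n}+\ln n\big),\qquad n\int h_E\,d\mu\le\nu(E). \tag{5.5}
$$
Together with (5.2) this gives
$$
G(S)\le C\sqrt{|S|\ln n}\qquad\text{for }|S|\ge\ln^2n. \tag{5.6}
$$
For smaller sets Lemma 2.1 gives $G(S)\le C\ln^3n$.

**Lemma 5.2.** *Consider a sequence of samples satisfying (5.4), and subsets $S$ of size $s$ with $s/\ln n\to\infty$ and $G(S)\ge-o(s)$. Put $E=E_S$. Then $\nu(E)\sim s$ and $|S\triangle(Y\cap E)|=o(s)$.*

*Moreover, for large $n$ the ellipsoid $E$ meets only one $B_i$, and this $B_i$ contains a copy $E'$ of $E$ shrunk about its centre by a factor $1-o(1)$.*

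*Proof.* The assumption gives $\nu(E)\le(1+o(1))s$. By (5.2) and (5.5),
$$
s\le\sum_{x\in S}h_E(x)\le T(E)\le n\int h_E\,d\mu+o(s)\le\nu(E)+o(s),
$$
so all these quantities are asymptotic to $s$. It follows that $\operatorname{vol}(E\setminus\Omega)=o(\operatorname{vol}E)$ and $|Y\cap E|\sim s$.

It also follows that $\sum_{x\in Y\setminus S}h_E(x)=o(s)$. By (5.4), the shell $\{x\in E:h_E(x)<t\}$ contains at most $Cts+o(s)$ sample points. Letting $t\to0$ gives $|(Y\cap E)\setminus S|=o(s)$, and hence $|S\triangle(Y\cap E)|=o(s)$.

Most of $E$ lies in the bounded set $\Omega$, so its diameter is bounded. Map $E$ affinely onto the unit ball. The nonempty sets $E\cap B_i$ become convex sets whose mutual distances are bounded below and which fill the ball up to volume $o(1)$. Their Hausdorff limits along a subsequence are disjoint compact sets covering the ball. By connectedness there is only one. A convex subset of the ball of almost full volume contains the concentric ball of radius $1-o(1)$. ∎

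**Lemma 5.3.** *Fix $C_1,\delta>0$. Whp*
$$
T(E)-\nu(E)\le(1+\delta)\sqrt{2\sigma^2\beta\,\nu(E)\ln n}
$$
*for every ellipsoid $E$ such that $M^*\le\nu(E)\le C_1M^*$ and $E\cap\Omega$ lies in a cap of height $C_1\ell(M^*)$.*

*Proof.* There are $n^{\beta+o(1)}$ fixed caps, each of measure $O(M^*/n)$, such that every cap of the given height lies in one of them. Fix one of these caps, a small $\delta'>0$, and a range $\nu_0/(1+\delta')\le\nu(E)\le\nu_0$. Boundedly many ranges suffice. Let $X$ be the supremum of $|T(E)-\mathbb ET(E)|$ over the corresponding ellipsoids.

The functions $h_E$ are positive parts of quadratic polynomials, so they form a VC-subgraph class. For such a class, the expected supremum is at most $C\sqrt n$ times the $L^2(\mu)$ norm of an envelope [13, Theorems 2.6.7 and 2.14.1]. A multiple of the indicator of the cap is an envelope, and so $\mathbb EX\le C\sqrt{M^*}$.

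The functions are uniformly bounded and $\operatorname{Var}T(E)\le\sigma^2\nu_0$. Bousquet's inequality [14] therefore gives
$$
\mathbb P\Big(X>\mathbb EX+\sqrt{2t(\sigma^2\nu_0+C\,\mathbb EX)}+Ct\Big)\le e^{-t}.
$$
We take $t=(\beta+\delta')\ln n$, apply the union bound, and recall that $\mathbb ET(E)\le\nu(E)$. ∎

### 5.3. Recovery of the groups

**Theorem 5.1.** *Let $k>r$ and $\varepsilon\in(0,1)$ be fixed, and let $M=o(n)$.*

*a) If $M\ge(1+\varepsilon)M^*$, then whp $(Y_1,\dots,Y_r)$ is the only optimal partition.*

*b) If $M\le(1-\varepsilon)M^*$, then whp $K>r$.*

*Proof.* We work on the event where Lemma 2.1, (5.4) and Lemma 5.3 hold, the last with constants chosen below. We also assume that $|Y_i|/n$ and the first two moments of $Y_i$ are within $n^{-1/2}\ln n$ of their limits. It is enough to argue along an arbitrary sequence of such samples, and we may pass to subsequences.

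*The large clusters.* We have $G(Y_i)=o(n)$, while every set has $G(S)\le o(n)$. Since $k$ is fixed, comparison with $(Y_1,\dots,Y_r)$ shows that each cluster of an optimal partition has $G(S)=o(n)$.

We may assume that the relative sizes of the clusters converge. Lemma 5.2 applies to those with a positive limit. Along a subsequence their ellipsoids converge to ellipsoids in $\Omega$ with disjoint interiors and total volume $\operatorname{vol}\Omega$.

Thus each $B_i$ is a finite union of limit ellipsoids. The boundary of one of them contains a relatively open piece of $\partial B_i$. As $N\ge2$, the surface $\partial B_i$ is connected, and by analyticity this ellipsoid equals $B_i$.

Consequently the partition consists of clusters $V_i$ with $|V_i\triangle Y_i|=o(n)$, and of small clusters whose union $Z$ has $z=o(n)$ points. By (5.1), the function $1+\ln\phi_{V_i}-c_0$ converges uniformly on $\Omega$ to a polynomial which is nonnegative on $B_i$ and negative outside it. Observation 2.1 c) now gives $V_i=Y_i\setminus Z$. Hence
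$$
1+\ln\phi_{V_i}=c_0+h+O\big(n^{-1/2}\ln n+z/n\big)\qquad\text{on }B_i. \tag{5.7}
$$

*Proof of a).* Choose $\delta,\eta\in(0,1/2)$ with $(1+\delta)(1+\varepsilon)^{-1/2}<1-\eta$. We claim that for large $n$ every small cluster $S$, of size $s$, satisfies
$$
D(S)\le-\eta s\ell(s). \tag{5.8}
$$
Suppose not. Then $G(S)\ge-o(s)$, so Lemma 5.2 applies. Let $\bar h$ be the mean of $h$ on $E'$. Lemma 5.1 gives $\bar h\ge(1-o(1))\ell(s)$.

We integrate (5.4) over the sets $E'\cap\{h_{B_i}\ge t\}$, $0<t\le C\bar h$, and use $|(Y\cap E')\setminus S|=o(s)$. This gives $\sum_{x\in S}h(x)\ge(1-o(1))s\bar h$. Therefore
$$
G(S)\ge(1-o(1))s\bar h-\eta s\ell(s)\ge(1-\eta-o(1))\,s\ell(s). \tag{5.9}
$$
Comparison with (5.6) and (5.3) shows that $s=O(M^*)$ and $\bar h=O(\ell(M^*))$, with constants independent of the sequence. By Observation 5.1, $E'$ lies in a cap of height $O(\ell(M^*))$, and hence so does $E\cap\Omega$. Thus Lemma 5.3 applies with a fixed $C_1$. By (5.2) and (5.3),
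$$
G(S)\le\frac s{\nu(E)}\big(T(E)-\nu(E)\big)\le(1+\delta+o(1))(1+\varepsilon)^{-1/2}s\ell(s).
$$
This contradicts (5.9) and proves (5.8).

If $z>0$, then $z\ge M^*$, and some small cluster has at least $z/k$ points. We sum Observation 2.1 a) over the small clusters. By (5.7) and (5.8),
$$
0<-\eta\,\tfrac zk\,\ell(z/k)+Cz\big(n^{-1/2}\ln n+z/n\big).
$$
This is impossible. Indeed, $z/n=o(\ell(z/k))$ because $2/(N+1)<1$, and $n^{-1/2}\ln n=o(\ell(z/k))$ because $\ell(z/k)\ge n^{-2/(N+5)}/C$. Hence $Z$ is empty.

*Proof of b).* We know that $K\ge r$, and that if $K=r$ then the clusters are the sets $Y_i$. Let $\mu(B_1)=p$. By Observation 2.1 b), it suffices to find $S\subset Y_1$ with $M\le|S|=o(n)$ and $D(S|\phi_{Y_1})>0$.

Put $\nu=(1-\varepsilon/2)M^*$. By Lemma 5.1 there is an ellipsoid $E\subset B_1$ with $\nu(E)=\nu$ on which $h$ has mean $(1+o(1))\ell(\nu)$. By Observation 5.1, the affine symmetries of $B_1$ give $n^{\beta+o(1)}$ disjoint copies of it.

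For each copy, $T(E)$ is a sum of independent, uniformly bounded variables, with mean $\nu$ and variance $(1+o(1))\sigma^2\nu$. By Kolmogorov's lower bound [15, Lemma 8.1], such a sum exceeds its mean by $t$ standard deviations with probability at least $e^{-(1+o(1))t^2/2}$, provided that $t\to\infty$ and $t=o(\sqrt\nu)$. Fix $\beta'$ with $(1-\varepsilon/2)\beta<\beta'<\beta$. Then
$$
T(E)-\nu\ge\sqrt{2\sigma^2\beta'\nu\ln n} \tag{5.10}
$$
holds with probability at least $n^{-\beta'-o(1)}$.

For one sample point $x$, the vector $(h_E(x))_E$ indexed by the copies is nonnegative and has at most one nonzero entry. It is therefore negatively associated, and so is the sum $(T(E))_E$ of independent vectors of this kind [16]. The probability that (5.10) fails for all copies is thus at most the product of the individual probabilities, which tends to zero.

Take a copy satisfying (5.10), and let $S=Y\cap E$. In the coordinates $y$ of $E$ write
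$$
|S|=\nu(1+e_0),\qquad\sum_Sy=\nu e_1,\qquad\sum_Syy^T=\frac\nu{N+2}(\mathrm I+e_2).
$$
By Bernstein's inequality, whp $e_0,e_1,e_2=O(\sqrt{\ln n/\nu})$ for all copies. In particular $|S|\ge M$. Taylor's formula gives
$$
G(S)=\tfrac\nu2\big[(N+2)e_0-\operatorname{tr}e_2\big]+O(\ln n)=T(E)-\nu+O(\ln n).
$$
On the other hand, integration of (5.4) and formula (5.3) give
$$
\sum_{x\in S}h(x)=(1+o(1))\,\nu\ell(\nu)\le(1+o(1))\sqrt{2\sigma^2(1-\varepsilon/2)\beta\nu\ln n}.
$$
Hence $D(S)\ge\sqrt{\nu\ln n}/C$. By (5.7) with $z=0$, the profit $D(S|\phi_{Y_1})$ differs from $D(S)$ by $O(\nu n^{-1/2}\ln n)=o(\sqrt\nu)$, and so it is positive. ∎

**Example 5.1.** Consider one group in the plane, with any fixed $k\ge2$. If the group is normal, the minimal cluster size needed to keep it whole is asymptotically $2\kappa\ln n\approx4.67\ln n$. If it is uniform on a disc, then $\sigma^2=4/3$, $\beta=1/7$ and $A_2=\frac94(8/3)^{1/3}$, and the size needed is $M^*\approx0.249\,n^{4/7}(\ln n)^{3/7}$. In both cases $N+1$ points are too few, and any fixed percentage is eventually more than necessary.
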